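# Why Errors Need Not Compound: Guided Imitation Learning Without Recoverability

Claude

*Autonomous unpublished manuscript*

## Abstract

In imitation learning, a policy with classification error $\epsilon_b$ can lose $\epsilon_bH^2$ over a horizon $H$. The standard guarantees that are linear in $H$ assume that the expert's Q-value gaps are bounded (recoverability) or light-tailed. We show that in noisy environments this assumption can be replaced by a theorem. Take any finite MDP, and replace each action by a random one with probability $q$. For all $q$ outside a set of small measure, the gaps met by any near-optimal policy have a mean bounded independently of the horizon and the number of states. An expert who intervenes with probability proportional to the gap then obtains sub-optimality $O(\epsilon_bH)$ with $O(1)$ interventions per episode, provided that $\epsilon_b\lesssim(H\log H)^{-1/2}$. Slightly above this error level, every teacher that uses the expert's labels can fail. We also solve the underlying teaching problem exactly. The optimal teacher gives the labels of an action-robust policy, and its linear rate holds beyond this error level. Lower bounds show that behavior cloning, DAgger and threshold interventions do not attain the linear rate.

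## 1 Introduction

Imitation Learning (IL) turns sequential decision making into classification, and its guarantees describe how classification error becomes lost reward. For Behavior Cloning (BC), an error $\epsilon_b$ can cost $\epsilon_bH^2$ [1]. DAgger reduces this to $\mu\epsilon_bH$ when no single action costs more than $\mu$ [2]. This condition, $\mu$-recoverability, also underlies later bounds for interactive IL [4, 6]. One state with an irreversible mistake is enough to make $\mu$ of order $H$.

Liu et al. [7] proposed to remove the condition through teaching. They posed an optimization problem for the teacher and relaxed it to obtain AdapMen, in which the expert takes over when a Q-value gap exceeds a threshold. Their linear bound assumes a sub-exponential tail for the gaps, which they support with experiments. Two questions remain. Is there a general reason for large gaps to be rare? Which teacher actually solves the optimization problem?

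We answer both. The first answer comes from the dependence of the optimal value on the noise in the environment. If a good policy meets many large gaps, then a small reduction of the noise raises the optimal value by a large amount. That value is monotone in the noise level and lies in $[0,H]$, so few noise levels can have this property. Our results are as follows.

- **Average recoverability is typical** (Theorem 5.2). In every MDP, at most noise levels, the total criticality met by any policy is $O(H)$ plus a multiple of that policy's sub-optimality.
- **The teaching problem has an exact solution** (Theorem 4.1). Its value is $O(\epsilon_bH)$ at typical noise levels, and $O(\epsilon_bH^{3/2})$ at every fixed positive level (Theorem 5.4).
- **The number of expert labels falls by a factor of up to $H$** (Theorem 6.1). Given a rough criticality score, a realizable class $\Pi$ is learned to a small accuracy $\epsilon$ from $O(H\log|\Pi|/\epsilon)$ labels. The bound of [6], which uses no score, gives this rate only when $\mu=O(1)$.

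Table 1 compares the teachers.

| Teacher | Worst-case sub-optimality at a typical noise level |
|---|---|
| BC, DAgger | $\Theta(\epsilon_bH^2)$ |
| Any labels, buffer fixed in advance | $\Omega(\epsilon_bH^2)$ |
| AdapMen, any fixed threshold | $\Omega(\epsilon_bH^{3/2})$ |
| Expert labels, proportional gate | $O(\epsilon_bH)$ if $\epsilon_b\lesssim 1/\sqrt{H\log H}$ |
| Expert labels, any buffer | $\Omega(H)$ if $\epsilon_b\gtrsim\sqrt{\log H/H}$ |
| Optimal teacher | $\Theta(\epsilon_bH)$ |

*Table 1: Guarantees without recoverability. The number of actions and the noise level are of constant order, and all rates are capped at $H$.*

## 2 Related Work

**Imitation Learning.** Rajaraman et al. [3, 4] proved that interaction does not improve the tabular minimax rate in general, but does under recoverability. For a realizable class and a deterministic expert, Foster et al. [5] showed that $O(H\log|\Pi|/\epsilon)$ demonstrations suffice. Each demonstration contains $H$ labels. Li and Zhang [6] count single labels and obtain $O(\mu H\log|\Pi|/\epsilon)$. Recent work finds further benefits of interaction under value realizability [8] and noisy expert feedback [9]. In our setting the labels are clean and the noise is in the dynamics.

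**Human-in-the-loop.** Intervention rules have been based on human judgment [10], novelty and risk [11], and Q-value gaps [7]. The range of the Q-values at a state is a standard measure of its importance in action advising [12]. Teaching actions other than the expert's was proposed in [13]. AggreVaTe [14] and Q-DAgger [15] charge errors according to their Q-value cost, and VIPER [15] resamples states in proportion to the weight that we use for expert labels. That weighting is therefore not new. The bounds in [14, 15] involve an unnormalized weighted loss, which can be $H$ times the error rate. Our contribution is to bound the normalizing constant.

**Noise and Robustness.** Noise injection has been used to widen the demonstration distribution [16, 17] and to smooth value functions [18]. The robust Bellman equation in Sec. 4 is due to Tessler et al. [19]. The relation between total influence and the derivative in a noise parameter is the Margulis–Russo formula [20, 21], and selecting a parameter value with small derivative is familiar from the study of sharp thresholds [22]. We adapt these ideas to optimal control. IL requires a bound that holds for all policies at once, because the student determines which states are visited. We know of no earlier result that derives recoverability in this way.

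## 3 Background

Let $M=(\mathcal S,\mathcal A,\mathcal P,H,r,\rho)$ be a finite MDP with $A=|\mathcal A|\ge2$ and $r\in[0,1]$. Each state includes its time step. We write $d^\pi(s)$ for the probability that $\pi$ visits $s$, so $\sum_sd^\pi(s)=H$.

For $q\in[0,1]$, the noisy MDP $M_q$ works as follows. At each step the agent *selects* an action. Independently, a *slip* occurs with probability $q$. A uniformly random action is *executed* after a slip, and the selected action is executed otherwise.

This model also covers overlapping transitions. Suppose that an MDP has state-dependent rewards and satisfies $\mathcal P(\cdot|s,a)\ge q\bar{\mathcal P}(\cdot|s)$ for some $q<1$, where the bar denotes the average over actions. It then equals $M_q$ for the base kernel $(\mathcal P-q\bar{\mathcal P})/(1-q)$.

Values and visitation probabilities refer to $M_q$ unless stated otherwise. The expected return of $\pi$ is $J(\pi)$. The expert $\pi^*$ is a deterministic optimal policy, with value functions $V^*$ and $Q^*$. The *gap* of an action and the *criticality* of a state are

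$$D_Q(s,a)=V^*(s)-Q^*(s,a),\qquad w(s)=\max_aD_Q(s,a)\in[0,H].$$

Thus $\mu$-recoverability means that $w\le\mu$ everywhere. We use the following form of the performance difference lemma [23], which follows by telescoping.

**Lemma 3.1.** *Let $V$ be any function of the state that vanishes after step $H$. Let $Q(s,a)$ be the expected reward plus the expected next value of $V$ when $a$ is selected. For every policy $\pi$, possibly randomized and history-dependent,*

$$J(\pi)-\mathbb E_{s\sim\rho}V(s)=\mathbb E^\pi\sum_{h=1}^H\big[Q(s_h,a_h)-V(s_h)\big].$$

## 4 Teacher-Student Interaction Model

A teacher consists of a label policy $\pi'$ and a buffer rule $\beta$. The rule assigns a finite measure $\beta^\pi$ on states to each student policy $\pi$. Both policies are Markov and may be stochastic. The student's error at $s$ is $e(s)=D_{\rm TV}(\pi(\cdot|s),\pi'(\cdot|s))$. The student is *$\epsilon_b$-accurate* if

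$$\sum_s\beta^\pi(s)e(s)\le\epsilon_b\sum_s\beta^\pi(s).$$

The *loss* of a teacher is the worst sub-optimality of an accurate student. The teaching problem is

$$L^*(q,\epsilon_b)=\inf_{\pi',\beta}\ \sup_{\pi\ \epsilon_b\text{-accurate}}\big[J(\pi^*)-J(\pi)\big].\tag{1}$$

This is the problem of [7] with a free choice of buffer, in the worst-case form of their Theorem 5.1. BC uses $(\pi^*,d^{\pi^*})$ and DAgger uses $(\pi^*,d^\pi)$. AdapMen lets the expert take over at the states where $\mathbb E_{a\sim\pi}D_Q(s,a)>p$, and stores those states.

Problem (1) permits teachers that inspect the student at every state. A *gate* $g:\mathcal S\to[0,1]$ is much simpler: during a rollout it requests a label with probability $g(s)$, without looking at the student's action. We consider two kinds.

- An *advising* gate leaves the student in control, so $\beta^\pi=g\,d^\pi$.
- A *takeover* gate selects the label whenever it requests one. Then $\beta^\pi=g\,d^{\tilde\pi}$, where $\tilde\pi=g\pi'+(1-g)\pi$.

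For $\alpha\in[0,1]$, define the action-robust value function [19] by backward induction:

$$V^\alpha(s)=(1-\alpha)\max_aQ^\alpha(s,a)+\alpha\min_aQ^\alpha(s,a).$$

Here $Q^\alpha$ is obtained from $V^\alpha$ as in Lemma 3.1. Let $\pi^\alpha$ be a deterministic greedy policy for $Q^\alpha$, and set

$$w^\alpha(s)=\max_aQ^\alpha(s,a)-\min_aQ^\alpha(s,a),\qquad J^\alpha=\mathbb E_{s\sim\rho}V^\alpha(s).$$

**Theorem 4.1 (Optimal teacher).** *For every $M$, $q\in[0,1]$ and $\epsilon_b\in(0,1)$:*

*(a) $L^*(q,\epsilon_b)=J(\pi^*)-J^{\epsilon_b}$. The optimum is attained by the labels $\pi^{\epsilon_b}$ and the advising gate $w^{\epsilon_b}/H$.*

*(b) Suppose that $q>0$ and that an advising gate $g$ with these labels is optimal. Then $w^{\epsilon_b}$ is a constant multiple of $g$ on the reachable states.*

*(c) Let $\gamma\in(0,1]$ and $\alpha=(1+\gamma)\epsilon_b\le1$. With labels $\pi^\alpha$ and the takeover gate $\gamma w^\alpha/H$, every accurate student satisfies $\min\{J(\pi),J(\tilde\pi)\}\ge J^\alpha$.*

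Average accuracy on the right buffer is therefore worth as much as accuracy at every state. Takeover gates approach the optimum as $\gamma\to0$. It remains to determine how large the optimum is.

## 5 Analysis

This section bounds the sub-optimality in the infinite sample case. All proofs are in the appendices.

Let $F(q)$ be the optimal value of $M_q$. It is continuous, since it is a maximum of finitely many polynomials. It is non-increasing, since an agent can add noise of its own. Define the *noise sensitivity*

$$\kappa(q)=\sup_{q'\in[0,1],\ q'\ne q}\frac{|F(q)-F(q')|}{H\,|q-q'|}.$$

**Lemma 5.1.** *For every $M$ and $\lambda>0$, the set $\{q:\kappa(q)>\lambda\}$ has Lebesgue measure at most $2/\lambda$.*

We call $q$ *typical* when $\kappa(q)\le\lambda$ for a fixed constant $\lambda$. For example, a uniform $q\in[1/4,1/2]$ is typical with probability at least $1-8/\lambda$. The exceptional set depends on the MDP, but the bound on its measure does not.

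**Theorem 5.2 (Average recoverability).** *Let $0<q\le1/2$, and put*

$$\bar\mu=A\big(2\kappa(q)+1\big),\qquad \Gamma=\frac{48A}{q}\sqrt{H\ln(2H/q)}.$$

*Every policy $\pi$, possibly randomized and history-dependent, satisfies*

$$\mathbb E^\pi\sum_{h=1}^Hw(s_h)\le\bar\mu H+\Gamma\big(J(\pi^*)-J(\pi)\big).$$

**Corollary 5.3 (The expert as teacher).** *Let $0<q\le1/2$ and $\epsilon_b\le1/(2\Gamma)$. With labels $\pi^*$ and the takeover gate $w/H$, every accurate student satisfies*

$$J(\pi^*)-J(\pi)\le4\bar\mu\epsilon_bH.$$

*The expected number of interventions per episode is at most $2\bar\mu$.*

**Remark 1.** The quantity $\bar\mu$ replaces $\mu$ in DAgger's bound. At a typical noise level it is $O(A)$, even if every episode contains a decision of criticality $\Omega(H)$.

**Remark 2.** In Corollary 5.3, Markov's inequality shows that the expected fraction of steps with $w>p$ is at most $2\bar\mu/p$. An MDP made of independent decisions, each worth $p$, shows that the order $1/p$ cannot be improved. Thus typical noise does not imply the sub-exponential tail assumed in [7]. A proportional gate needs only a bounded mean.

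The restriction on $\epsilon_b$ is necessary up to a logarithmic factor when the labels are the expert's (Theorem 7.1(c)). The optimal teacher avoids it.

**Theorem 5.4 (Rate of the optimal teacher).** *For every $M$, $q\in[0,1]$ and $0<\epsilon_b\le1/A$,*

$$L^*(q,\epsilon_b)\le F(q)-F\big(q+(1-q)A\epsilon_b\big)\le A\kappa(q)\,\epsilon_bH.$$

*Moreover,*

$$\int_0^1L^*(q,\epsilon_b)\,dq\le A\epsilon_bH,\qquad\text{and}\qquad L^*(q,\epsilon_b)\le\sqrt{A/q}\;\epsilon_bH^{3/2}\ \text{ for every }q>0.$$

**Remark 3.** The first inequality is also informative without environmental noise. At $q=0$, every accurate student of the optimal teacher earns at least $F(A\epsilon_b)$. It therefore matches, at every horizon, any demonstrator whose own actions slip at a rate of at least $A\epsilon_b$.

## 6 Practical Implementation

We now turn the gates into a procedure with a finite sample guarantee.

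### 6.1 Training procedure

**Algorithm 1: Proportional intervention**

**Input:** deterministic labels $\pi'$, a gate $g$, a student, and a number of episodes $N$.

1. At each step of each episode, the student proposes an action $a$ from its current policy.
2. With probability $g(s)$, query $\pi'(s)$, store $(s,\pi'(s))$, and select $\pi'(s)$. Otherwise select $a$.
3. A query with $\pi'(s)\ne a$ is a *correction*. The student may change its policy only after a correction or between episodes.
4. Return the policy $\hat\pi$ held at the start of a uniformly random episode.

Let $n$ be the number of queries and $m$ the number of corrections. We require of the student only that

$$\mathbb E\,m\le\epsilon_b\,\mathbb E\,n+R.\tag{2}$$

For a finite class $\Pi$ of deterministic policies, Weighted Majority [24] is such a student. It proposes the action of largest weight. After a correction, it halves the weights of the policies that disagree with the label, which removes at least a quarter of the total weight. Hence $m\le2.41(m^*+\log_2|\Pi|)$, where $m^*$ is the smallest number of errors of a member of $\Pi$ on the buffer. So (2) holds with $\epsilon_b=2.41\,\mathbb Em^*/\mathbb En$ and $R=2.41\log_2|\Pi|$.

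**Theorem 6.1.** *Suppose that (2) holds.*

*(a) Let $0<q\le1/2$ and $\epsilon_b\le1/(2\Gamma)$. Use $\pi'=\pi^*$ and $g=\hat w/H$, where $w\le\hat w\le\min\{H,w+\eta\}$. Then*

$$J(\pi^*)-\mathbb EJ(\hat\pi)\le4(\bar\mu+\eta)\epsilon_bH+\frac{4HR}{N},\qquad \mathbb En\le2(\bar\mu+\eta)N+2\Gamma R.$$

*(b) Let $0<\alpha\le1/A$ and $\epsilon_b\le\alpha/4$. Use $\pi'=\pi^\alpha$ and $g=w^\alpha/H$. Then*

$$J(\pi^*)-\mathbb EJ(\hat\pi)\le A\kappa(q)\alpha H+\frac{2HR}{N},\qquad \mathbb En\le2A\kappa(q)N+\frac{4R}{\alpha}.$$

*In both cases the sub-optimality bound also holds for the average training episode.*

If $\pi^*\in\Pi$, part (a) reaches accuracy $\epsilon$ with $O(H\log|\Pi|/\epsilon)$ episodes and

$$O\Big(\Big(\frac{(\bar\mu+\eta)H}{\epsilon}+\Gamma\Big)\log|\Pi|\Big)$$

labels in expectation. For constant $A$, $q$ and $\eta$, at a typical noise level, this is $O(H\log|\Pi|/\epsilon)$ whenever $\epsilon\le\sqrt{H/\log H}$. The count includes every step at which the expert's action is consulted. At the other steps only the score $\hat w$ is evaluated.

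### 6.2 Surrogate of the criticality

Suppose that a critic satisfies $\|\hat Q-Q^*\|_\infty\le\eta/4$. Then

$$\hat w(s)=\min\Big\{H,\ \max_a\hat Q(s,a)-\min_a\hat Q(s,a)+\eta/2\Big\}$$

meets the condition of Theorem 6.1(a). A constant additive error in the critic therefore preserves the linear rate. Acting greedily on the same critic can lose $\Omega(H)$, since a constant error can reverse a unit gap at every step. This is consistent with the experiment in [7] in which an offline critic with a poor policy still provided a useful intervention criterion.

## 7 Hard Instances

We next examine which parts of the method are needed.

**Theorem 7.1.** *Let $A=2$ and let $H$ be sufficiently large. In (a)–(d), the instances do not depend on $q$ and the conclusions hold for every $q\in[1/4,1/2]$. In (a), (b) and (d), $\kappa\le1/2$ everywhere. All implied constants are absolute.*

*(a) (Uniform and threshold buffers.) There is an MDP on which BC and DAgger have loss $\Omega(\min\{H,\epsilon_bH^2\})$. On the same MDP, AdapMen has loss $\Omega(\min\{H,\epsilon_bH^{3/2}\})$ for every fixed threshold $p\ge0$.*

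*(b) (No interaction.) For each $\epsilon_b$, there is an MDP on which every teacher whose buffer does not depend on the student has loss $\Omega(\min\{H,\epsilon_bH^2\})$.*

*(c) (Expert labels.) There are a constant $C$ and an MDP on which every teacher with labels $\pi^*$ has loss $\Omega(H)$ whenever $\epsilon_b\ge C\sqrt{\ln H/H}$.*

*(d) (No score.) For each integer $K\ge8$, there is a family of at most $KH$ MDPs with common dynamics and the following property. Every algorithm that observes neither rewards nor scores, on some member of the family, uses $\Omega(KH)$ labels in expectation or has expected sub-optimality $\Omega(H/K)$.*

*(e) (Exceptional noise.) For each $q\in[1/4,1/2]$, there is an MDP with $L^*(q,\epsilon_b)=\Omega(\min\{H,\epsilon_bH^{3/2}\})$.*

Part (c) makes precise the intuition in [7] that an expert may teach badly. The expert keeps only the safety margin that its own noise requires, and a slightly less accurate student exceeds that margin. At $\epsilon_b=C\sqrt{\ln H/H}$ and a typical $q$, expert labels lose $\Omega(H)$, while the optimal teacher loses $O(\sqrt{H\log H})$. By the proof of Corollary 5.3, this also shows that the dependence of $\Gamma$ on $H$ is optimal up to a logarithmic factor.

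Part (d), with $K$ of order $H/\epsilon$, shows that $\Omega(H^2/\epsilon)$ labels can be necessary without a score. Here $\Pi$ is the set of experts of the family, so $\log|\Pi|$ is logarithmic in $H$ and $1/\epsilon$.

## 8 Conclusion

Every finite MDP is recoverable on average at most levels of action noise. This gives IL guarantees that are linear in the horizon, with a number of interventions per episode that does not grow with it. The teaching problem itself is solved by action-robust labels and a gate proportional to their criticality.

The typical-noise bounds assume finitely many actions, uniform slips and an optimal expert, and the algorithm needs a criticality score. They do not cover sticky actions or Gaussian actuator noise. They improve the dependence on classification error and the number of labels, while the number of episodes in the realizable case remains that of [5].

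## A Proofs of Sections 4, 5 and 6

We use the following coupling several times. A student running alone and the same student under a takeover gate can be made to agree until the first correction. Since returns lie in $[0,H]$,

$$J(\pi)\ge J(\tilde\pi)-H\,\mathbb E[\text{number of corrections in the episode}].\tag{3}$$

This remains true if the supervised student changes its policy after a correction.

### A.1 Proof of Theorem 4.1

Write $\epsilon=\epsilon_b$. Since $V^\alpha=\max_aQ^\alpha-\alpha w^\alpha$,

$$Q^\alpha(s,a)-V^\alpha(s)\ge w^\alpha(s)\big(\alpha-\mathbb I(a\ne\pi^\alpha(s))\big).\tag{4}$$

By Lemma 3.1, a policy with errors $e$ relative to $\pi^\alpha$ satisfies

$$J(\pi)\ge J^\alpha+\sum_sd^\pi(s)w^\alpha(s)\big(\alpha-e(s)\big).\tag{5}$$

**(a)** Take $\alpha=\epsilon$. Accuracy under the advising gate $w^\epsilon/H$ says that the sum in (5) is nonnegative. Hence $J(\pi)\ge J^\epsilon$.

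Conversely, let $b(s)\ne\pi^\epsilon(s)$ minimize $Q^\epsilon(s,\cdot)$. Such an action exists because $A\ge2$. Given any labels $\pi'$, consider the student that follows $\pi'$ with probability $1-\epsilon$ and selects $b(s)$ otherwise. Its error is at most $\epsilon$ at every state, so it is accurate for every buffer. It also satisfies $\mathbb E_{a\sim\pi}Q^\epsilon(s,a)\le V^\epsilon(s)$ at every state. Lemma 3.1 gives $J(\pi)\le J^\epsilon$.

**(b)** For $z\in\mathbb R^{\mathcal S}$ and small $t\ge0$, let $\pi_t$ select $b(s)$ with probability $\epsilon+tz(s)$, and $\pi^\epsilon(s)$ otherwise. For this policy (5) is an equality:

$$J(\pi_t)=J^\epsilon-t\,\langle d^{\pi_t}w^\epsilon,z\rangle.$$

For $t>0$, the policy is accurate exactly when $\langle d^{\pi_t}g,z\rangle\le0$. Put $d=d^{\pi_0}$, which is positive on all reachable states because $q>0$.

Suppose that $dw^\epsilon$ is not a multiple of $dg$. If $dg\ne0$, the two vectors are linearly independent, so some $z$ satisfies $\langle dg,z\rangle<0<\langle dw^\epsilon,z\rangle$. If $dg=0$, every student is accurate, and we take $z\equiv1$. In either case, continuity gives an accurate $\pi_t$ with $J(\pi_t)<J^\epsilon$. So $g$ is not optimal.

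**(c)** Let $W=\sum_sd^{\tilde\pi}(s)w^\alpha(s)$. Accuracy means that $\sum_sd^{\tilde\pi}w^\alpha e\le\epsilon W$. The errors of $\tilde\pi$ are at most those of $\pi$, so (5) gives $J(\tilde\pi)\ge J^\alpha+\gamma\epsilon W$. The expected number of corrections is $\sum_sd^{\tilde\pi}ge\le\gamma\epsilon W/H$. Now (3) gives $J(\pi)\ge J^\alpha$. ∎

### A.2 Proof of Lemma 5.1

This is the covering argument for the Hardy–Littlewood maximal inequality. Extend $F$ by constants outside $[0,1]$. By continuity, the set $U=\{q:\kappa(q)>\lambda\}$ is relatively open, and each of its points lies in an open interval $(x,y)$ with

$$F(x)-F(y)>\lambda H(y-x).$$

A compact subset of $U$ has a minimal finite cover by such intervals. In a minimal cover, no point belongs to more than two intervals. Since $F$ is monotone with total drop at most $H$, the drops over these intervals sum to at most $2H$. Their total length is therefore at most $2/\lambda$. Taking the supremum over compact subsets proves the claim. ∎

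### A.3 Proof of Theorem 5.2

Let $c(s)=\frac1A\sum_aD_Q(s,a)$, so that $w\le Ac$. Define

$$X=\sum_hc(s_h),\qquad Y=\sum_hD_Q(s_h,a_h),$$

where $a_h$ is the selected action. Both variables lie in $[0,H^2]$. Put

$$\ell=\ln(2H/q)>1,\qquad \delta=\frac{q}{12\sqrt{H\ell}},\qquad\tau=\frac{\delta}{1-q}.$$

We run the same policy $\pi$ in $M_q$ and in $M_{q-\delta}$, and write $\mathbb E$ and $\mathbb E'$ for the two expectations. The functions $c$ and $D_Q$ are always those of $M_q$. By Lemma 3.1, $\mathbb EY=J(\pi^*)-J(\pi)$.

**Step 1: criticality becomes reward when the noise is reduced.** Let

$$u(s,a)=r(s,a)+\sum_{s'}\mathcal P(s'|s,a)V^*(s'),$$

and let $\bar u(s)$ be its average over actions. Then $Q^*=(1-q)u+q\bar u$, and the average of $Q^*$ over actions is $\bar u$. Consequently $(1-q)(u-\bar u)=c-D_Q$. The backup of $V^*$ in $M_{q-\delta}$ is thus

$$Q^*+\delta(u-\bar u)=V^*+\tau c-(1+\tau)D_Q.$$

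Lemma 3.1, applied in $M_{q-\delta}$, shows that the value of $\pi$ there is

$$F(q)+\mathbb E'[\tau X-(1+\tau)Y].$$

This value is at most $F(q-\delta)\le F(q)+\kappa(q)H\delta$. Since $\tau\ge\delta$ and $(1+\tau)/\tau=(1-q+\delta)/\delta\le1/\delta$, we obtain

$$\mathbb E'X\le\kappa(q)H+\mathbb E'Y/\delta.\tag{6}$$

**Step 2: the two laws are multiplicatively close.** Include the slip indicators in the trajectory, and let $k$ be their sum. The policy and the base dynamics contribute the same factors to both laws. The likelihood ratio is therefore

$$\Lambda=\Big(1-\frac\delta q\Big)^{k}\Big(1+\frac{\delta}{1-q}\Big)^{H-k}.$$

Let $\mathcal E$ be the event $|k-qH|\le3\sqrt{H\ell}$. Using $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$, on $\mathcal E$ we have

$$|\ln\Lambda|\le\frac{\delta|k-qH|}{q(1-q)}+\frac{H\delta^2}{q^2}\le\frac12+\frac1{144}<\ln2.$$

Under either law, $k$ is binomial, and its mean is within $\delta H\le\sqrt{H\ell}$ of $qH$. Hoeffding's inequality bounds the probability of $\mathcal E^c$ by $2e^{-8\ell}$ under both laws. With $\zeta=2H^2e^{-8\ell}$, it follows that

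$$\mathbb EX\le2\mathbb E'X+\zeta,\qquad \mathbb E'Y\le2\mathbb EY+\zeta.\tag{7}$$

**Step 3: combining the bounds.** Equations (6) and (7) give

$$\mathbb EX\le2\kappa(q)H+\frac4\delta\,\mathbb EY+\frac{3\zeta}{\delta}.$$

Let $y=2H/q\ge4$. Then $H\le y/4$, $1/q\le y/2$ and $\ell\le y$. Hence

$$\frac{3\zeta}\delta=\frac{72H^{5/2}\sqrt\ell}{q\,y^8}\le\frac98\,y^{-4}<1\le H.$$

Multiplying the bound on $\mathbb EX$ by $A$ proves the theorem, because $4A/\delta=\Gamma$. ∎

### A.4 Proof of Corollary 5.3

Let $W=\sum_sd^{\tilde\pi}(s)w(s)$. Lemma 3.1 and accuracy give

$$J(\pi^*)-J(\tilde\pi)\le\sum_sd^{\tilde\pi}(s)w(s)e(s)\le\epsilon_bW.$$

Theorem 5.2, applied to $\tilde\pi$, yields $W\le\bar\mu H+\Gamma\epsilon_bW$. Thus $W\le2\bar\mu H$, and the expected number of interventions is $W/H\le2\bar\mu$. The expected number of corrections is at most $\epsilon_bW/H$. By (3), $J(\pi^*)-J(\pi)\le2\epsilon_bW\le4\bar\mu\epsilon_bH$. ∎

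### A.5 Proof of Theorem 5.4

Write $\alpha=\epsilon_b$ and $q'=q+(1-q)A\alpha\le1$. Let $u$ be the backup of $V^\alpha$ in the base MDP. At every state, $\max u-\min u\le A(\max u-\bar u)$. Therefore

$$V^\alpha=(1-q)\max u+q\bar u-(1-q)\alpha(\max u-\min u)\ge(1-q')\max u+q'\bar u.$$

The right-hand side is the Bellman optimality operator of $M_{q'}$ applied to $V^\alpha$. This operator is monotone, so backward induction gives $J^\alpha\ge F(q')$. The first claim now follows from Theorem 4.1(a) and the definition of $\kappa$.

Extend $F$ by the constant $F(1)$ to the right of $1$. Then

$$\int_0^1L^*(q,\alpha)\,dq\le\int_0^1\big[F(q)-F(q+A\alpha)\big]dq\le\int_0^{A\alpha}F(q)\,dq\le A\alpha H.$$

For the last claim, let $\pi$ follow $\pi^*$ with probability $1-\alpha$ and select $b(s)$ otherwise. By Appendix A.1, $J(\pi)\le J^\alpha$, so $L^*\le J(\pi^*)-J(\pi)$.

At each state, the executed-action laws of $\pi$ and $\pi^*$ differ in at most two coordinates, each by at most $\alpha$. Every coordinate of the expert's law is at least $q/A$. Their $\chi^2$ divergence, and hence their KL divergence, is at most $2A\alpha^2/q$. By the chain rule and Pinsker's inequality, the laws of the states and executed actions are within total variation distance $\alpha\sqrt{AH/q}$. Multiplying by $H$ completes the proof. ∎

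### A.6 Proof of Theorem 6.1

Let $\pi_i$ be the student's policy at the start of episode $i$. Let $n_i$ and $m_i$ count the queries and corrections in that episode. Given the past, the episode is generated by a randomized, history-dependent policy $\tilde\pi_i$. Write $\mathbb E_i$ for the conditional expectation. If $a_h$ denotes the proposed action, then

$$\mathbb E_in_i=\mathbb E_i\sum_hg(s_h),\qquad \mathbb E_im_i=\mathbb E_i\sum_hg(s_h)\,\mathbb I(a_h\ne\pi'(s_h)).$$

The selected action can differ from the label only if the proposed action does.

**(a)** Since $w\le Hg$, Lemma 3.1 and (3) give

$$J(\pi^*)-J(\tilde\pi_i)\le H\,\mathbb E_im_i,\qquad J(\pi^*)-J(\pi_i)\le2H\,\mathbb E_im_i.\tag{8}$$

Apply Theorem 5.2 to $\tilde\pi_i$ and use $Hg\le w+\eta$. This gives $\mathbb E_in_i\le\bar\mu+\eta+\Gamma\,\mathbb E_im_i$. Summing over episodes,

$$\mathbb En\le(\bar\mu+\eta)N+\Gamma\,\mathbb Em.\tag{9}$$

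Substituting (9) into (2) and using $\epsilon_b\Gamma\le1/2$, we get

$$\mathbb Em\le2(\bar\mu+\eta)\epsilon_bN+2R.$$

Inserting this into (8) and (9) proves all the claims.

**(b)** Lemma 3.1 and (4) give $J(\tilde\pi_i)\ge J^\alpha+H\,\mathbb E_i[\alpha n_i-m_i]$. By (3), both $J(\pi_i)$ and $J(\tilde\pi_i)$ are at least $J^\alpha+H\,\mathbb E_i[\alpha n_i-2m_i]$. Averaging, and using (2) with $\epsilon_b\le\alpha/4$,

$$\mathbb EJ(\hat\pi)\ge J^\alpha+\frac HN\Big(\frac\alpha2\,\mathbb En-2R\Big).$$

The same bound holds for the average training episode. Theorems 4.1 and 5.4 give $J(\pi^*)-J^\alpha\le A\kappa(q)\alpha H$. Dropping the term in $\mathbb En$ proves the sub-optimality bound. Using $\mathbb EJ(\hat\pi)\le J(\pi^*)$ instead proves the bound on $\mathbb En$. ∎

## B Proof of Theorem 7.1

The actions are $0$ and $1$. Write $\epsilon=\epsilon_b$ and $\theta=q/2\in[1/8,1/4]$. Selecting $1$ with probability $x$ executes it with probability $\theta+(1-q)x$. Steps left over by rounding pay nothing.

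### B.1 Uniform and threshold buffers

A *block of length $j$* consists of $j$ steps. All of them pay $1$ if action $0$ is executed at the first step, and all pay $0$ otherwise. The state forgets the outcome when the block ends.

Let $T=\lfloor H/3\rfloor$ and $L=\lfloor\sqrt T\rfloor$. Concatenate $T$ blocks of length $1$, then $L$ blocks of length $L$, then one block of length $T$. The expert always selects $0$, and $F$ is affine with $\kappa\le1/2$. The first state of each block is visited with probability one. An error $e$ at the start of a block of length $j$ has expected gap $(1-q)je$, and costs the same amount.

The buffers of BC and DAgger have total mass $H$. Let the student err only at the start of the last block, with probability $\min\{1,\epsilon H\}$. It is accurate and loses $(1-q)T\min\{1,\epsilon H\}$.

For AdapMen, first suppose that $\epsilon\le1/L$.

- If $p\ge(1-q)\epsilon L/2$, let the student err with probability $\epsilon L/2$ in each unit block. No gap exceeds $p$, so the buffer is empty.
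- Otherwise, let it err with probability $\epsilon/2$ at the start of each middle block, and with probability $\epsilon L/2$ at the start of the last block. The buffer consists of exactly these $L+1$ states. Their errors sum to $\epsilon L$.

In both cases the student is accurate and loses at least $(1-q)\epsilon LT/2$. For $\epsilon>1/L$, use the students constructed for $\epsilon=1/L$. ∎

### B.2 No interaction

The state contains the time, a counter that starts at zero, and one of $K=\lceil1/\epsilon\rceil$ tags. Executing $1$ pays nothing and increases the counter by one. Executing $0$ pays $1$ and decreases the counter by one if it is positive. The tag is drawn uniformly afresh at each step where the counter is zero, and is kept otherwise. Here $F(q)=(1-q/2)H$.

Fix the labels and the buffer. Some tag $z$ carries at most an $\epsilon$ fraction of the buffer. Let the student select $1$ whenever the tag is $z$, and follow the labels elsewhere. It is accurate. Its sub-optimality $\Delta$ equals $1-q$ times the expected number of steps at which it selects $1$.

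Let $T=\lfloor H/2\rfloor$. If $\Delta\ge T/8$, we are done. Otherwise, let $U$ count the executions of $1$ in the first $T$ steps. Then $\mathbb EU\le T\theta+\Delta\le3T/8$. Each step with a positive counter moves it up or down, and there are no more down moves than up moves. So the counter is zero in at least $T-2U$ of these steps, and this number has expectation at least $T/4$.

For $h\le T$, consider the event that the counter is zero at step $h$, the tag is $z$, and the counter never returns to zero afterwards. These events are disjoint. While the tag is $z$, the counter rises with probability $1-\theta$. By the gambler's ruin formula, it leaves zero and never returns with probability at least $1-2\theta\ge1/2$. The union of the events therefore has probability at least $T/(8K)$.

On this union the student selects $1$ at least $T$ times. Hence $\Delta\ge T^2/(16K)\ge\epsilon T^2/32$. ∎

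### B.3 Expert labels

There are three phases of $T=\lfloor H/3\rfloor$ steps. The state counts the executions of $1$ in the first two phases. Denote the counts in these phases by $X$ and $Y$, and let $K=\lfloor3T/4\rfloor$.

In the first phase, each execution of $1$ pays $1$. The second phase pays nothing. Each step of the third phase pays $1$ if $X+Y\le K$, an event that we call a win. The return is

$$G=X+T\,\mathbb I(X+Y\le K).$$

Put $x_0=K-T\theta\in[T/2-1,\,5T/8]$ and $\sigma=\sqrt{T\ln T}$.

**A lower bound on the optimal value.** Consider a policy that executes $1$ independently with probability $(x_0-2\sigma)/T$ in the first phase, and selects $0$ afterwards. For large $T$ this probability lies in $[1/4,3/4]$, so the policy exists. Then $X+Y$ has mean $K-2\sigma$. By Hoeffding's inequality, the policy wins with probability at least $1-T^{-4}$. Thus

$$J(\pi^*)\ge T+x_0-2\sigma-1.\tag{10}$$

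**The expert keeps a small margin.** Under any policy, $Y$ is at least the number $Y_0\sim\mathrm{Bin}(T,\theta)$ of second-phase slips that execute $1$. Therefore

$$G\le T+\min\{X,x_0+\sigma\}+T\,\mathbb I(Y_0<T\theta-\sigma).$$

The event in the last term has probability at most $T^{-2}$. Comparing with (10) gives $\mathbb E^{\pi^*}(x_0+\sigma-X)_+\le4\sigma$. By Markov's inequality,

$$\Pr\nolimits^{\pi^*}(X\le x_0-15\sigma)\le1/4.$$

**The student exceeds the margin.** Let the student follow $\pi^*$, except that in the second phase it selects $1$ instead with probability $\epsilon$ at each step. It is accurate for every buffer, and $X$ has the same law as under $\pi^*$. The count $Y$ stochastically dominates $\mathrm{Bin}(T,\theta+\epsilon/2)$.

If $\epsilon\ge32\sigma/T$, Hoeffding's inequality gives $\Pr(Y<T\theta+15\sigma)\le T^{-2}$. So the student wins with probability at most $1/4+T^{-2}$. Since $G\le T+K\,\mathbb I(\text{win})$, its value is at most $T+3T/16+1$. By (10), it loses at least $T/4$ for large $T$. ∎

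### B.4 No score

Let $T=\lfloor H/2\rfloor$. Each episode starts with a uniform context in $[K]$. The state records the context, the time and the executed actions.

Instances are indexed by $(k,t)\in[K]\times[T]$. The expert selects $1$ at step $t$ of context $k$, and $0$ everywhere else. Each of the first $T$ steps pays $1$ if the expert's action is executed. Each of the next $T$ steps pays $1$, unless the context is $k$ and action $0$ was executed at step $t$. The expert is optimal, and $F$ is affine with $\kappa\le1/2$.

For a given policy, let $x(k',t')$ be its probability of selecting $1$ at step $t'$, given the context $k'$. Its sub-optimality on instance $(k,t)$ is

$$\frac{1-q}{K}\Big[(T+1)\big(1-x(k,t)\big)+\sum_{(k',t')\ne(k,t)}x(k',t')\Big].$$

We claim that this is at least $T/(4K)$ on at least three quarters of the instances. If the sum of all $x(k',t')$ is at least $T$, the bracket is always at least $T-1$. Otherwise, fewer than $2T\le KT/4$ pairs have $x>1/2$, and the bracket is at least $T/2$ for all the others. This proves the claim.

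Draw the instance uniformly. Couple the algorithm with a run in which every query is answered by $0$, stopped if it asks for more than $KT/4$ labels. That run is independent of the instance. The two runs agree until a state with context $k$ and step $t$ is queried.

If the all-zero run is stopped with probability at least $1/2$, the real run makes $\Omega(KT)$ queries in expectation. Otherwise, with probability at least $1/2$, the all-zero run outputs a policy after querying at most a quarter of the pairs. At least half of the pairs are then unqueried and give that policy sub-optimality at least $T/(4K)$. The expected sub-optimality is therefore at least $T/(16K)$. In either case, some instance attains the average. ∎

### B.5 Exceptional noise

Let $T=\lfloor H/2\rfloor$ and $k=\lfloor T\theta\rfloor$. The state counts the executions of $1$ in the first $T$ steps, which pay nothing. Each of the next $T$ steps pays $1$ if the count is at most $k$. Always selecting $0$ is optimal.

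Given any labels, let the student select $1$ with probability $\epsilon$ and follow the labels otherwise. It is accurate for every buffer, and its count stochastically dominates $\mathrm{Bin}(T,\theta+\epsilon/2)$. Differentiating the binomial distribution function in its parameter gives

$$L^*(q,\epsilon)\ge T\int_\theta^{\theta+\epsilon/2}T\,\Pr\big(\mathrm{Bin}(T-1,x)=k\big)\,dx.$$

For $x\in[\theta,\theta+T^{-1/2}]$, Stirling's formula bounds the probability in the integrand below by $c/\sqrt T$, with an absolute constant $c>0$. Hence $L^*(q,\epsilon)\ge c\,T^{3/2}\min\{\epsilon/2,\,T^{-1/2}\}$. ∎
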